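# Deterministic Orders for Incremental Subgradient and Proximal Methods: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant stepsize, incremental methods minimize a sum of $m$ convex functions on $\mathbb R^n$ only up to an error. In the worst case this error is $m$ times smaller for a randomized order of the components than for a cyclic one. We ask how much of the gain can be kept by a single deterministic order, fixed before the problem is known. For proximal methods all of it can: every normal sequence, such as Champernowne's, attains the randomized bound on all problems with a compact constraint set. For subgradient methods, normal sequences lose at most a factor of order $\sqrt n$, and when $n\le m$ every deterministic order loses this much. We obtain matching bounds for combined subgradient-proximal methods as well. The loss is absent for gradient iterations with stepsize at most $2/L$, and is fully present at stepsize $32/L$.

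## 1. INTRODUCTION

We study the problem

$$\text{minimize}\quad F(x)=\sum_{i=1}^mF_i(x)\qquad\text{subject to}\quad x\in X,\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, convex, and compact, and $F_i=f_i+h_i$. The functions $f_i$ and $h_i$ are convex and Lipschitz continuous on $\mathbb R^n$, with constants $c_f$ and $c_h$ respectively. We write $c=c_f+c_h$ and assume that $c>0$.†

> † The norm is Euclidean, $x'y$ is the inner product, $P_X$ is the projection on $X$, and $\tilde\nabla h(x)$ stands for any subgradient of $h$ at $x$. We write $D$ for the diameter of $X$, $F^*$ for the optimal value, and $x^*$ for a fixed optimal solution.

Bertsekas [Ber10] analyzes three methods that at iteration $k$ select an index $i_k$, and take a proximal step on $f_{i_k}$ and a subgradient step on $h_{i_k}$. With $x_0\in X$ and a constant stepsize $\alpha>0$, they are

$$z_k=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\frac1{2\alpha}\|x-x_k\|^2\Big\},\qquad x_{k+1}=P_X\big(z_k-\alpha\tilde\nabla h_{i_k}(z_k)\big),\tag{1.2}$$

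$$z_k=\arg\min_{x\in\mathbb R^n}\Big\{f_{i_k}(x)+\frac1{2\alpha}\|x-x_k\|^2\Big\},\qquad x_{k+1}=P_X\big(z_k-\alpha\tilde\nabla h_{i_k}(z_k)\big),\tag{1.3}$$

$$z_k=x_k-\alpha\tilde\nabla h_{i_k}(x_k),\qquad x_{k+1}=\arg\min_{x\in X}\Big\{f_{i_k}(x)+\frac1{2\alpha}\|x-z_k\|^2\Big\}.\tag{1.4}$$

The case $c_h=0$ is the incremental proximal method, and the case $c_f=0$ is the incremental subgradient method. We call the sequence $\{i_k\}$ the *order*.

### 1.1 Cyclic and Randomized Orders

For a cyclic order, the error $\liminf_{k\to\infty}F(x_k)-F^*$ is $O(\alpha m^2c^2)$, and this cannot be improved ([Ber10], Prop. 3.2; [BNO03], p. 514). For independent uniformly distributed indexes, the error is $O(\alpha mc^2)$ with probability 1 (Nedić and Bertsekas [NeB01]; [Ber10], Prop. 4.1).

Later work on nondifferentiable problems has improved on the cyclic bound by using random permutations; see Koren, Livni, Mansour, and Sherman [KLM22], Liu and Zhou [LiZ25], and the survey [Emm27]. For smooth problems, orders based on quasi-Monte Carlo points or computed from observed gradients have been proposed by Lu, Meng, and De Sa [LMD22], and Lu, Guo, and De Sa [LGD22]. Under the assumptions above, we know of no bound better than $O(\alpha m^2c^2)$ for a deterministic order that is independent of the problem.

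The randomized bound does not supply such an order. It first fixes the problem and the starting point, and then discards a null set of orders that depends on both. We ask what happens when the order is fixed first. For any one of the three methods, and given $m,n,\alpha,c_f,c_h$, let

$$\Gamma=\inf_{\{i_k\}}\ \sup\Big\{\liminf_{k\to\infty}F(x_k)-F^*\Big\},\tag{1.5}$$

where the supremum is over all problems (1.1), starting points, and choices of subgradients. Is $\Gamma$ of the size of the randomized bound, of the cyclic bound, or of neither?

### 1.2 Normal Orders

We say that an order is *$r$-uniform* if each of the $m^r$ words of length $r$ equals $(i_k,\ldots,i_{k+r-1})$ for a set of $k$ of density $m^{-r}$. An example is the periodic repetition of a de Bruijn cycle [deB46]. An order is *normal* if it is $r$-uniform for every $r$. An example is Champernowne's construction [Cha33], which lists all words of length 1, then all words of length 2, and so on, lexicographically. Our results are as follows.

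(a) For the incremental proximal method, every normal order has error at most $\alpha mc^2/2$. No order achieves a constant smaller than $1/2$ for all large $m$ and $n$.

(b) For the combined methods and $3\le n\le m$,

$$\Gamma=\Theta\Big(\alpha mc\,\big(c+c_h\sqrt n\,\big)\Big),\tag{1.6}$$

with absolute constants, and every normal order attains this bound. In particular, for the incremental subgradient method, randomization is worth a factor $\sqrt n$ over the best deterministic order, rather than a factor $m$.

(c) The term with $\sqrt n$ disappears if the gradients $\nabla h_i$ are Lipschitz continuous with constant $L\le2/\alpha$. It is unavoidable when $L=32/\alpha$, so it is not caused by ambiguity in the choice of subgradients.

(d) Once $X$, $\alpha$, $c_f$, and $c_h$ are given, the upper bounds can be approached by periodic orders whose period is proportional to $m$.

Our upper bounds apply to the average of $F(x_k)$ over time, and our lower bounds hold at every iteration. Thus Eq. (1.6) does not depend on the use of $\liminf$ in Eq. (1.5).

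### 1.3 Related Lines of Analysis

Agafonov [Aga68] showed that normal sequences behave like random ones as inputs to finite automata. Deterministic inputs have also been used in Markov chain simulation (Chen, Dick, and Owen [CDO11]) and in stochastic approximation with diminishing stepsizes (Laruelle and Pagès [LaP12]). The upper bound in (a) is in this spirit, and is the simplest of our results. Subgradient iterations are harder, because they can magnify arbitrarily fine details of the starting point, and these details may encode the order.

For (b) we borrow several ideas from the study of generalization in stochastic convex optimization. The stability inequality (2.3) below is the one used by Hardt, Recht, and Singer [HRS16] for smooth functions, and by Bassily, Feldman, Guzmán, and Talwar [BFG20] for nonsmooth ones. Subtracting linear terms to make the components nonnegative, and then applying a multiplicative deviation bound, is an idea of Carmon, Livni, and Yehudayoff [CLY23]. Our lower bound uses nearly orthogonal vectors to encode sets of components, following Feldman [Fel16]. Livni [Liv24] steers gradient descent toward such a vector for a fixed sample. Here the iterates must instead keep ahead of an arbitrary infinite order, and the upper bound must not depend on $D$.

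In Section 2, we isolate the properties of the methods that we need, and bound the number of essentially different ways in which they can behave. Sections 3 and 4 contain the upper bounds, and Section 5 contains the lower bounds.

## 2. A COMMON FRAMEWORK FOR THE METHODS

We describe a method by sets $R_1,\ldots,R_m\subset X\times X$, where $(x,x^+)\in R_i$ means that an iteration with index $i$ may lead from $x$ to $x^+$. A *run* for a finite or infinite order is a sequence with $(x_k,x_{k+1})\in R_{i_k}$ for all $k$. The following is in force in Sections 2–4.

**Assumption 2.1:** Each $F_i$ is convex and Lipschitz continuous on $\mathbb R^n$ with constant $c$, and each $x\in X$ has at least one successor in each $R_i$. There is a scalar $\sigma\ge0$ such that for all $i$, all $(x,x^+),(u,u^+)\in R_i$, and all $y\in X$,

$$\|x^+-x\|\le\alpha c,\tag{2.1}$$

$$\|x^+-y\|^2\le\|x-y\|^2-2\alpha\big(F_i(x)-F_i(y)\big)+\alpha^2c^2,\tag{2.2}$$

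$$\|x^+-u^+\|^2\le\|x-u\|^2+4\alpha^2\sigma^2.\tag{2.3}$$

**Proposition 2.1:** The methods (1.2)–(1.4) satisfy Assumption 2.1 with $\sigma=c_h$. If the $h_i$ have gradients that are Lipschitz continuous with constant $L\le2/\alpha$, they satisfy it with $\sigma=0$.

**Proof:** We use Prop. 2.1 of [Ber10]. It states that if $z$ minimizes $f(\cdot)+\|\cdot-x\|^2/(2\alpha)$ over a closed convex set $Y$, where $f$ is real-valued and convex, then $z=P_Y(x-\alpha\tilde\nabla f(z))$ for some subgradient, and

$$\|z-y\|^2\le\|x-y\|^2-2\alpha\big(f(z)-f(y)\big)-\|x-z\|^2,\qquad\forall\ y\in Y.$$

The first fact and the nonexpansiveness of projections give Eq. (2.1). For Eq. (2.2), we combine the second fact with

$$\|v-\alpha\tilde\nabla h_i(v)-y\|^2\le\|v-y\|^2-2\alpha\big(h_i(v)-h_i(y)\big)+\alpha^2c_h^2.$$

For methods (1.2) and (1.3), let $s=\|x-z\|\le\alpha c_f$. Since $F_i(z)\ge F_i(x)-cs$, we obtain Eq. (2.2) with last term

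$$2\alpha cs-s^2+\alpha^2c_h^2=\alpha^2c^2-(\alpha c-s)^2+\alpha^2c_h^2\le\alpha^2c^2.$$

For method (1.4), let $s=\|x^+-z\|$. Since $f_i(x^+)\ge f_i(x)-c_f(s+\alpha c_h)$, the last term is

$$\alpha^2c_h^2+2\alpha c_f(s+\alpha c_h)-s^2=\alpha^2c^2-(s-\alpha c_f)^2\le\alpha^2c^2.$$

Proximal mappings and projections are nonexpansive, so Eq. (2.3) need only be checked for the subgradient step. If $g\in\partial h_i(x)$ and $\bar g\in\partial h_i(u)$, then

$$\|(x-\alpha g)-(u-\alpha\bar g)\|^2=\|x-u\|^2-2\alpha(g-\bar g)'(x-u)+\alpha^2\|g-\bar g\|^2.$$

We have $(g-\bar g)'(x-u)\ge0$ and $\|g-\bar g\|\le2c_h$, which gives $\sigma=c_h$. In the smooth case, the standard inequality $(g-\bar g)'(x-u)\ge\|g-\bar g\|^2/L$ gives $\sigma=0$. **Q.E.D.**

For a word $w=(w_0,\ldots,w_{r-1})$, let

$$\Phi(w)=\sup\ \frac1r\sum_{t=0}^{r-1}\big(F(x_t)-F^*\big),$$

where the supremum is over all runs $x_0,\ldots,x_r$ for $w$. Since $0\le F-F^*\le mcD$ on $X$, every infinite run satisfies

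$$\sum_{k=0}^{N-1}\big(F(x_k)-F^*\big)\le\sum_{k=0}^{N-1}\Phi(i_k,\ldots,i_{k+r-1})+rmcD.$$

Hence for an $r$-uniform order,

$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}F(x_k)\le F^*+E\{\Phi(w)\},\tag{2.4}$$

where, here and below, $w$ is uniformly distributed over the words of length $r$.

To bound $E\{\Phi(w)\}$, we assign an arbitrary run to each $w$ and bound its expected average error. The difference from the usual randomized analysis is that $x_t$ may depend on all of $w$, including the index $w_t$ that is about to be used. In these estimates we may take $\alpha=c=1$. This amounts to measuring $x$ in units of $\alpha c$ and cost in units of $\alpha c^2$, which replaces $D$ by $D/(\alpha c)$ and $\sigma$ by $\sigma/c$.

We call $u=(u_0,\ldots,u_{r-1})$ *nonanticipative* if each $u_t$ is an $X$-valued function of $w_0,\ldots,w_{t-1}$ only. The next proposition limits how much a run can reveal about future indexes when it is observed with accuracy $\rho$.

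**Proposition 2.2:** Let $\alpha=c=1$, and let $\rho>0$ satisfy $\rho\ge3\sigma$. There is a finite family $U_\rho$ of nonanticipative sequences with

$$\ln|U_\rho|\le n\ln\Big(1+\frac{4D}\rho\Big)+\frac{18\,n\sigma^2r}{\rho^2},\tag{2.5}$$

such that for every word $w$ and every run for $w$, some $u\in U_\rho$ satisfies $\|x_t-u_t(w)\|\le\rho$ for $t=0,\ldots,r-1$.

**Proof:** A ball of radius $R$ can be covered by at most $(1+2R/\delta)^n$ balls of radius $\delta$. Thus there is a set $V_0$ of at most $(1+4D/\rho)^n$ points that comes within $\rho/2$ of every point of $X$. By projection we may take $V_0\subset X$. There is also a set $V$ of at most $5^n$ points that comes within $\rho/2$ of every vector of norm at most $\rho$. For each $i$, fix a mapping $A_i:X\to X$ whose graph lies in $R_i$. If $\sigma>0$, let

$$\tau=\Big\lfloor\frac{3\rho^2}{16\sigma^2}\Big\rfloor\ge\frac{3\rho^2}{32\sigma^2},$$

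and if $\sigma=0$, let $\tau=\infty$.

A member of $U_\rho$ is specified by a point $u_0\in V_0$ and a vector $v_t\in V$ for each positive multiple $t<r$ of $\tau$. It is generated by

$$u_t=\begin{cases}P_X\big(A_{w_{t-1}}(u_{t-1})+v_t\big)&\text{if $t$ is a multiple of $\tau$,}\\ A_{w_{t-1}}(u_{t-1})&\text{otherwise.}\end{cases}$$

Each such sequence is nonanticipative. There are at most $|V_0|\,5^{nr/\tau}$ of them, and $(32/3)\ln5<18$, so Eq. (2.5) holds.

Given $w$ and a run, choose $u_0$ within $\rho/2$ of $x_0$. By Eq. (2.3), during the next $\tau$ iterations the squared distance between the two sequences stays at most $\rho^2/4+4\sigma^2\tau\le\rho^2$. We can therefore choose $v_\tau$ so that $\|x_\tau-u_\tau\|\le\rho/2$, and continue in the same way. If $\sigma=0$, the distance never increases. **Q.E.D.**

## 3. CONVERGENCE FOR NONEXPANSIVE METHODS WITH NORMAL ORDER

When $\sigma=0$, the size of $U_\rho$ does not grow with $r$, so knowledge of future indexes has no lasting effect.

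**Proposition 3.1:** Let $\sigma=0$ and let the order be normal. Then every run satisfies

$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}F(x_k)\le F^*+\frac{\alpha mc^2}2.$$

**Proof:** Let $\alpha=c=1$. For later use, we allow $\sigma\ge0$ until the last step. Let $\Delta_i(x)=F_i(x)-F_i(x^*)$ and $\bar\Delta=(F-F^*)/m$. Adding Eq. (2.2) with $y=x^*$ along a run for $w$ gives

$$\sum_{t=0}^{r-1}\Delta_{w_t}(x_t)\le\frac{D^2+r}2.$$

For $u\in U_\rho$, let $M(u)=\sum_{t=0}^{r-1}\big(\bar\Delta(u_t)-\Delta_{w_t}(u_t)\big)$. By Prop. 2.2 and Lipschitz continuity,

$$\frac rm\,\Phi(w)\le\frac{D^2+r}2+2\rho r+\max_{u\in U_\rho}M(u).$$

Given $w_0,\ldots,w_{t-1}$, the $t$th term of $M(u)$ has mean zero and lies in an interval of length $2D$. Hoeffding's lemma gives $E\{e^{\lambda M(u)}\}\le e^{\lambda^2rD^2/2}$ for all $\lambda>0$. By Jensen's inequality, the expected maximum is then at most $\lambda^{-1}\ln|U_\rho|+\lambda rD^2/2$. Taking the infimum over $\lambda$, we obtain

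$$\frac{E\{\Phi(w)\}}m\le\frac12+\frac{D^2}{2r}+2\rho+D\sqrt{\frac{2\ln|U_\rho|}r}.\tag{3.1}$$

If $\sigma=0$, the last term tends to 0 as $r\to\infty$, by Eq. (2.5). The result follows from Eq. (2.4) by letting $r\to\infty$ and then $\rho\to0$. **Q.E.D.**

Thus one explicit order serves for all problems, dimensions, stepsizes, and starting points of the incremental proximal method. Moreover, almost every realization of the randomized order is normal. For this method, the null set in the randomized bound can therefore be chosen once for all problems (1.1).

## 4. CONVERGENCE FOR GENERAL METHODS WITH NORMAL ORDER

When $\sigma>0$, Eq. (3.1) gives a bound that grows with $D$. To remove this dependence, we first make the components nonnegative, and then treat each level of their values at its own accuracy $\rho$.

By the optimality of $x^*$, there are subgradients $s_i\in\partial F_i(x^*)$ whose average $\bar s$ satisfies $\bar s'(x-x^*)\ge0$ for all $x\in X$. Define

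$$\phi_i(x)=F_i(x)-F_i(x^*)-(s_i-\bar s)'(x-x^*),\qquad\bar\phi=\frac1m\sum_{i=1}^m\phi_i=\frac{F-F^*}m.$$

Each $\phi_i$ is Lipschitz continuous with constant $3c$ and vanishes at $x^*$. On $X$ it satisfies $\phi_i(x)\ge\bar s'(x-x^*)\ge0$. The following proposition shows that the component about to be used is small on average, however the run depends on $w$.

**Proposition 4.1:** Let $\alpha=c=1$, and let a run be assigned to each word $w$. Then

$$E\Big\{\sum_{t=0}^{r-1}\phi_{w_t}(x_t)\Big\}\le D^2+\frac{17}2r.$$

**Proof:** We compare the run with an ordinary randomized subgradient method applied to the functions

$$G_i(x)=F_i(x)-\tfrac12\phi_i(x)=\tfrac12\big(F_i(x)+F_i(x^*)+(s_i-\bar s)'(x-x^*)\big).$$

These are convex and Lipschitz continuous with constant $3/2$. Let $y_0=x^*$ and $y_{t+1}=P_X(y_t-g_t)$, where $g_t\in\partial G_{w_t}(y_t)$ is selected by a fixed rule. Then

$$\|y_{t+1}-x^*\|^2\le\|y_t-x^*\|^2-2\big(G_{w_t}(y_t)-G_{w_t}(x^*)\big)+\tfrac94.$$

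The vector $y_t$ is independent of $w_t$, and the average of $G_i(y)-G_i(x^*)$ over $i$ is $\bar\phi(y)/2$. Taking expectations and adding over $t$, we find

$$E\Big\{\sum_{t=0}^{r-1}\phi_{w_t}(y_t)\Big\}=E\Big\{\sum_{t=0}^{r-1}\bar\phi(y_t)\Big\}\le\frac94r.\tag{4.1}$$

Next, for every $w$, Eqs. (2.1) and (2.2) and the subgradient inequality give

$$\begin{aligned}\|x_{t+1}-y_{t+1}\|^2&\le\|x_{t+1}-y_t\|^2+2g_t'(x_t-y_t)+2g_t'(x_{t+1}-x_t)+\|g_t\|^2\\&\le\|x_t-y_t\|^2-2\big(F_{w_t}(x_t)-F_{w_t}(y_t)\big)+1+2\big(G_{w_t}(x_t)-G_{w_t}(y_t)\big)+3+\tfrac94\\&=\|x_t-y_t\|^2-\phi_{w_t}(x_t)+\phi_{w_t}(y_t)+\tfrac{25}4.\end{aligned}$$

We add over $t$, take expectations, and use Eq. (4.1). **Q.E.D.**

We now pass from the component in use to the sum of all components.

**Proposition 4.2:** If the order is $r$-uniform, every run satisfies

$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}F(x_k)-F^*\le E\{\Phi(w)\}\le\alpha mc\big(51c+108\,\sigma\sqrt n\,\big)+\frac mr\Big(\frac{6D^2}\alpha+22\,ncD\Big).\tag{4.2}$$

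If the order is normal, the left-hand side is at most $\alpha mc(51c+108\,\sigma\sqrt n)$.

**Proof:** In view of Eq. (2.4), it suffices to prove the second inequality in Eq. (4.2). Let $\alpha=c=1$ and assign a run to each $w$. Let $\pi_\rho(x)$ be the fraction of indexes $i$ with $\phi_i(x)\ge9\rho$. Since $0\le\phi_i\le3D$ on $X$,

$$\bar\phi(x)=9\int_0^{D/3}\pi_\rho(x)\,d\rho,\qquad x\in X.\tag{4.3}$$

Let $\rho_0=6\sigma\sqrt n$, and fix $\rho>\rho_0$. For $u\in U_\rho$, let $a_t(u)$ equal 1 if $\phi_{w_t}(u_t)\ge6\rho$ and 0 otherwise. Let $\bar a_t(u)$ be the fraction of indexes $i$ with $\phi_i(u_t)\ge6\rho$. Because $u$ is nonanticipative,

$$E\big\{e^{-a_t(u)}\mid w_0,\ldots,w_{t-1}\big\}=1-(1-e^{-1})\bar a_t(u)\le e^{-\bar a_t(u)/2}.$$

Hence $\exp\sum_t\big(\bar a_t(u)/2-a_t(u)\big)$ has expected value at most 1 for each $u$. Jensen's inequality then yields

$$E\Big\{\max_{u\in U_\rho}\sum_{t=0}^{r-1}\big(\bar a_t(u)-2a_t(u)\big)\Big\}\le2\ln|U_\rho|.$$

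For each $w$, take the $u$ provided by Prop. 2.2. It satisfies $|\phi_i(x_t)-\phi_i(u_t)|\le3\rho$ for all $i$ and $t$. Thus $\pi_\rho(x_t)\le\bar a_t(u)$, and $a_t(u)=1$ implies $\phi_{w_t}(x_t)\ge3\rho$. Therefore

$$E\Big\{\sum_{t=0}^{r-1}\pi_\rho(x_t)\Big\}\le2\sum_{t=0}^{r-1}\text{Prob}\big(\phi_{w_t}(x_t)\ge3\rho\big)+2\ln|U_\rho|.$$

We insert this in Eq. (4.3) for $\rho>\rho_0$, and use $\pi_\rho\le1$ for $\rho\le\rho_0$. With Eq. (2.5), this gives

$$E\Big\{\sum_{t=0}^{r-1}\bar\phi(x_t)\Big\}\le9\rho_0r+6E\Big\{\sum_{t=0}^{r-1}\phi_{w_t}(x_t)\Big\}+18n\int_0^{D/3}\ln\Big(1+\frac{4D}\rho\Big)d\rho+\int_{\rho_0}^\infty\frac{324\,n\sigma^2r}{\rho^2}\,d\rho.$$

The first and last terms both equal $54\,\sigma\sqrt n\,r$. The second is at most $6D^2+51r$, by Prop. 4.1. In the third we have $1+4D/\rho\le13D/(3\rho)$, so that term is at most $6nD(1+\ln13)\le22nD$. Since the assignment of runs was arbitrary,

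$$\frac{E\{\Phi(w)\}}m\le51+108\,\sigma\sqrt n+\frac{6D^2+22nD}r.$$

In the original units this is Eq. (4.2). **Q.E.D.**

The factor $\sqrt n$ comes from balancing two costs. Observing a run with accuracy $\rho$ costs a multiple of $\rho$. The knowledge of future indexes that remains visible at all coarser accuracies costs a multiple of $n\sigma^2/\rho$.

**Orders with a Period Proportional to $m$**

A de Bruijn cycle has length $m^r$. Much shorter periodic orders exist when $m$ is large, and their guarantee holds from the first period on. The proof uses the familiar device of fixing a small sample of random strings (cf. Newman [New91]).

**Proposition 4.3:** Fix $X$, $\alpha$, $c$, $\sigma$, and $\epsilon>0$. Let $B=\alpha c^2/2$ if $\sigma=0$, and $B=\alpha c(51c+108\,\sigma\sqrt n)$ otherwise. There is an integer $K$ with the following property. For every $m$ there is an order of period $N=Km$ such that, for all $F_i$ and $R_i$ satisfying Assumption 2.1 and all runs,

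$$\frac1N\sum_{k=jN}^{(j+1)N-1}F(x_k)\le F^*+m(B+\epsilon),\qquad j=0,1,\ldots$$

**Proof:** We may assume that $D>0$. Let $\tilde R_i$ consist of the pairs in $X\times X$ within distance $\delta$ of $R_i$, and let $\tilde\Phi$ be the corresponding version of $\Phi$. The sets $\tilde R_i$ satisfy Eqs. (2.1)–(2.3) with the right-hand sides increased by $2\delta$, $(4D+2\alpha c)\delta$, and $8D\delta$, respectively. Thus they satisfy Assumption 2.1 with constants that tend to $c$ and $\sigma$ as $\delta\to0$. We can therefore fix $r$ and $\delta\le\epsilon/8$, independently of $m$, $F_i$, and $R_i$, so that

$$E\{\tilde\Phi(w)\}\le m(B+\epsilon/2).$$

For $\sigma>0$ this follows from Eq. (4.2). For $\sigma=0$ it follows from Eqs. (3.1) and (2.5), by taking first $\rho$ small, and then $r$ large and $\delta$ small.

Add constants to the $F_i$ so that they vanish at a fixed point of $X$. Such functions form a totally bounded set in the supremum norm on $X$, by the Arzelà–Ascoli theorem. The nonempty subsets of $X\times X$ are totally bounded in the Hausdorff distance. Hence the possible pairs $(F_i,R_i)$ can be divided into $J$ classes of diameter less than $\delta$ in both distances, with $J$ independent of $m$. The $m$-tuples of pairs that satisfy Assumption 2.1 then fall into at most $J^m$ classes. Select one tuple from each class. Every tuple satisfies $\Phi\le\tilde\Phi+2m\delta$, where $\tilde\Phi$ belongs to the selected member of its class.

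Now draw $M=m\lceil8c^2D^2\epsilon^{-2}\ln(2J)\rceil$ words independently. Since $0\le\tilde\Phi\le mcD$, Hoeffding's inequality shows that the sample mean of a given $\tilde\Phi$ exceeds its expected value by more than $m\epsilon/4$ with probability at most

$$\exp\Big(-\frac{M\epsilon^2}{8c^2D^2}\Big)\le(2J)^{-m}.$$

So there is a sample for which this happens for none of the selected tuples. Concatenate its words and repeat them periodically. The period is $rM$, and the average error over a period is at most $m(B+\epsilon/2+\epsilon/4+2\delta)\le m(B+\epsilon)$. **Q.E.D.**

## 5. LOWER BOUNDS FOR METHODS WITH ARBITRARY ORDER

We give two examples, one for each term in Eq. (1.6). In each, a single problem serves for all orders and for all three methods (1.2)–(1.4).

### 5.1 A Bound that Applies to Proximal Iterations

**Proposition 5.1:** Let $q$ be an integer with $3\le q\le\min\{m,n\}$. There is a problem (1.1) such that every order has a run with

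$$F(x_k)\ge F^*+\Big\lfloor\frac mq\Big\rfloor\frac{(q-2)\,\alpha c^2}2,\qquad\forall\ k.$$

**Proof:** Let $p_1,\ldots,p_q$ be orthogonal vectors of norm $\alpha c/\sqrt2$, let $X$ be their convex hull, and let

$$\psi_j(x)=\frac1\alpha\max_{l=1,\ldots,q}(p_l-p_j)'(x-p_j).$$

This function is convex with Lipschitz constant $c$. For each $j$, let $\lfloor m/q\rfloor$ of the components be $f_i=(c_f/c)\psi_j$, $h_i=(c_h/c)\psi_j$. Let the remaining components be zero.

Along the segment from $p_l$ to $p_j$, the $l$th term attains the maximum, so $(p_l-p_j)/\alpha$ is a subgradient of $\psi_j$ there. With this subgradient, the two steps of an iteration traverse fractions $c_f/c$ and $c_h/c$ of the segment, and so lead from $p_l$ to $p_j$. Thus every order has a run that stays on the vertices. At a vertex, $\sum_j\psi_j$ equals $(q-1)\alpha c^2$, while at the centroid it equals $q\alpha c^2/2$. **Q.E.D.**

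As $m,n\to\infty$, we may let $q\to\infty$ with $q/m\to0$. The bound then becomes $(1-o(1))\alpha mc^2/2$, so the constant of Prop. 3.1 is the best possible.

### 5.2 The Effect of the Dimension on Gradient Iterations

In the next example, one block of coordinates oscillates. The oscillation carries a second block slowly along a path chosen with the order in view. On this path the components in use vanish, apart from a small common term, while a quarter of all components are large.

**Proposition 5.2:** Let $c_h>0$, and let $\ell\ge1600$ be an integer with $m\ge6\ell$ and $n\ge5120\,\ell$. There is a problem (1.1) in which all $f_i$ and $h_i$ are differentiable, the gradients $\nabla h_i$ are Lipschitz continuous with constant $32/\alpha$, and the following holds. For every order there is a starting point from which

$$F(x_k)\ge F^*+\frac{\alpha m\,c\,c_h\sqrt\ell}{1024},\qquad\forall\ k.$$

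**Proof:** Let $\gamma=\sqrt\ell/16\ge5/2$, $\mu=1/16$, and $d=2560\,\ell$. We work in $\mathbb R^d\times\mathbb R^d$, with any further coordinates equal to zero.

*The problem.* Divide the indexes into $6\ell$ groups, each of size at least $\lfloor m/(6\ell)\rfloor$. A *state* is a quadruple $s=(S,T,t,b)$, where $S$ and $T$ are sets of groups, $t\in\{0,\ldots,\ell\}$, and $b\in\{0,1\}$. The number of states is $2^{12\ell+1}(\ell+1)\le e^{10\ell}$.

Consider two independent random vectors in $\mathbb R^d$ with independent, equally likely coordinates $\pm1/\sqrt d$. By Hoeffding's inequality, their inner product exceeds $1/8$ in absolute value with probability at most $2e^{-20\ell}$. By a union bound, there are unit vectors $a_S$, one for each set of groups, and $v_s$, one for each state, with

$$|a_S'a_T|\le\tfrac18\quad(S\ne T),\qquad|v_s'v_{\bar s}|\le\tfrac18\quad(s\ne\bar s).$$

To the state $s=(S,T,t,b)$ we attach the point

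$$p_s=\big(y_s,\tfrac14v_s\big),\qquad y_s=\gamma\Big(\big(1-\tfrac t\ell\big)a_S+\tfrac t\ell\,a_T\Big).$$

Let $Q$ be the convex hull of these points and the origin. For each group $j$, let

$$C_j=\big\{(y,v)\mid a_S'y\le\gamma/8+\mu\text{ for all }S\text{ with }j\notin S\big\}.$$

For a nonempty closed convex set $C$, let $H_C$ be the Moreau envelope of $\text{dist}(\cdot\,;C)$ with parameter $\mu$. It is convex, nonnegative, and zero on $C$, and it satisfies $H_C\ge\text{dist}(\cdot\,;C)-\mu/2$. Its gradient

$$\nabla H_C(x)=\frac{x-P_C(x)}{\max\{\mu,\ \text{dist}(x;C)\}}\tag{5.1}$$

has norm at most 1 and Lipschitz constant $1/\mu$. With $\lambda=\alpha c_h/2$, we define for $i$ in group $j$

$$f_i(x)=c_f\lambda H_{C_j}(x/\lambda),\qquad h_i(x)=\frac{c_h\lambda}2\big(H_Q(x/\lambda)+H_{C_j}(x/\lambda)\big).$$

Let $X$ be the ball of radius $\lambda(\gamma+1)$ centered at the origin. These functions have the required Lipschitz constants. They are nonnegative and vanish at the origin, so $F^*=0$.

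*The path.* Given an order, we cut it into phases, as in the analysis of paging rules [SlT85]. Each phase begins where the preceding one ends, and is as long as possible subject to involving at most $\ell$ groups. A finite phase therefore has at least $\ell$ iterations. Let $W_\nu$ be the set of groups involved in phase $\nu=1,2,\ldots$. Put $W_0=\emptyset$, and $W_{\nu+1}=\emptyset$ if phase $\nu$ is infinite. Let $S_\nu=W_{\nu-1}\cup W_\nu$. If iteration $k$ belongs to phase $\nu$ and is preceded by $t$ iterations of that phase, let

$$s_k=\big(S_\nu,\ S_{\nu+1},\ \min\{t,\ell\},\ k\bmod2\big).$$

Then $s_{k+1}\ne s_k$. Moreover, $y_{s_k}$ and $y_{s_{k+1}}$ both lie on the segment from $\gamma a_{S_\nu}$ to $\gamma a_{S_{\nu+1}}$, at distance at most $2\gamma/\ell$ from each other. This includes the case where $k$ ends a phase.

Let $d_k=p_{s_k}-p_{s_{k+1}}$, and define

$$g_k=\frac1{1-\mu}\sum_{t=0}^\infty\Big(\frac{-\mu}{1-\mu}\Big)^td_{k+t},\qquad\xi_k=p_{s_k}+\mu g_k.$$

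These vectors satisfy

$$(1-\mu)g_k=d_k-\mu g_{k+1},\qquad\text{and hence}\qquad\xi_{k+1}=\xi_k-g_k.\tag{5.2}$$

The absolute values of the coefficients in the series add to $1/(1-2\mu)=8/7$. Thus the first block of $g_k$ has norm at most $16\gamma/(7\ell)$, and the second has norm at most $4/7$. In particular, $\|g_k\|\le1$ and $\lambda\xi_k\in X$. We will show that $x_k=\lambda\xi_k$ is the run that starts at $\lambda\xi_0$.

*The path is a run.* We first check that $g_k$ is normal to $Q$ at $p_{s_k}$. Let $p=(y,v/4)$ be either the origin or a point $p_s$ with $s\ne s_k$. The first block contributes at most $(16\gamma/(7\ell))\cdot2\gamma=1/56$ to $(1-\mu)g_k'(p-p_{s_k})$. By Eq. (5.2), the second block contributes at most

$$\frac1{16}(v_{s_k}-v_{s_{k+1}})'(v-v_{s_k})+\mu\cdot\frac47\cdot\frac12\le\frac1{16}\Big(-1+\frac38\Big)+\frac1{56}.$$

The total is at most $1/28-5/128<0$. It follows that $P_Q(\xi_k)=p_{s_k}$, and Eq. (5.1) gives $\nabla H_Q(\xi_k)=g_k$.

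Now let $k$ belong to phase $\nu$, and let $j$ be the group of $i_k$. Then $j\in S_\nu\cap S_{\nu+1}$, so any $S$ with $j\notin S$ differs from both $S_\nu$ and $S_{\nu+1}$. Hence $a_S'y\le\gamma/8$ along the segment of phase $\nu$, which shows that $\xi_k$ and $\xi_{k+1}$ belong to $C_j$. The proximal step on $f_{i_k}$ therefore fixes both $\lambda\xi_k$ and $\lambda\xi_{k+1}$. Also $\alpha\nabla h_{i_k}(\lambda\xi_k)=\lambda g_k$. By Eq. (5.2), each of the methods (1.2)–(1.4) leads from $\lambda\xi_k$ to $\lambda\xi_{k+1}$.

*The cost along the path.* The set $S_\nu\cup S_{\nu+1}$ contains at most $3\ell$ groups. The groups outside it contain at least $3\ell\lfloor m/(6\ell)\rfloor\ge m/4$ indexes. Let $j$ be one of these groups, and let $S$ be one of $S_\nu$, $S_{\nu+1}$ that has weight at least $1/2$ in $y_{s_k}$. Then $j\notin S$ and $a_S'y_{s_k}\ge7\gamma/16$, so

$$H_{C_j}(\xi_k)\ge\Big(\frac{7\gamma}{16}-\mu\Big)-\Big(\frac\gamma8+\mu\Big)-\frac\mu2=\frac{5\gamma}{16}-\frac5{32}\ge\frac\gamma4.$$

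Consequently

$$F(x_k)\ge\frac m4\Big(c_f+\frac{c_h}2\Big)\frac{\lambda\gamma}4\ge\frac{\alpha m\,c\,c_h\gamma}{64},$$

which is the stated bound. **Q.E.D.**

In this example, each fixed starting point obeys the randomized bound with probability 1. Yet when $c_h\sqrt\ell/c$ is large, every realization of the order violates that bound from some starting point. The exceptional null sets together cover all orders. We can now answer the question of Section 1.1.

**Proposition 5.3:** There is an absolute constant $\kappa>0$ such that for all $m,n\ge3$ and each of the methods (1.2)–(1.4),

$$\kappa\,\alpha mc\Big(c+c_h\sqrt{\min\{m,n\}}\Big)\le\Gamma\le\alpha mc\big(51c+108\,c_h\sqrt n\,\big).$$

Every normal order satisfies the upper bound.

**Proof:** The upper bound follows from Props. 2.1 and 4.2. Proposition 5.1 with $q=3$ gives $\Gamma\ge\alpha mc^2/10$. Let $\ell=\lfloor\min\{m,n\}/5120\rfloor$. If $c_h=0$ or $\ell<1600$, then $c_h\sqrt{\min\{m,n\}}$ is at most an absolute multiple of $c$, and this bound suffices. Otherwise, we average it with the bound of Prop. 5.2. **Q.E.D.**

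## 6. CONCLUSIONS

Proximal and subgradient iterations have the same error bounds under a cyclic order, and also under a randomized order. We have shown that they differ under the best deterministic order. Proximal iterations, and gradient iterations with $\alpha\le2/L$, can attain the randomized bound without randomness. For subgradient iterations with $n\le m$, giving up randomness costs a factor of order $\sqrt n$. In a combined method this factor multiplies only $c_h$, which is a further reason to treat as much of each component as possible by a proximal step.

These are worst-case results on attainable accuracy, and we make no claim about speed. Normality implies no rate of convergence, and the constant $K$ of Prop. 4.3 is very large. Three questions remain open. The first is the value of $\Gamma$ when $n$ is much larger than $m$. For the subgradient method, our results and the cyclic bound place it between constant multiples of $\alpha m^{3/2}c^2$ and $\alpha mc^2\min\{\sqrt n,m\}$. The second is the behavior for $2<\alpha L<32$. The third is whether the upper bounds persist when $X$ is unbounded.
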